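# Exact Minimax Rates for Transformer Classification of Functional Data under Grid, Random and Noisy Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tian and Cao (2026) study functional classification when the posterior probability has mixed or anisotropic smoothness in infinitely many basis scores. They state a dense-to-sparse phase transition, up to logarithmic factors, for a transformer tuned with the unknown parameters and applied to noiseless grid data. We determine the minimax excess risk up to a constant factor, for grids and for random designs, with or without measurement noise. A transformer selected by validation attains it without knowing the smoothness, margin or noise parameters. Both terms of the rate differ in general from those stated earlier. For anisotropic classes, smoothness of the curves makes learning faster than the previously claimed lower bound by more than any power of $\log n$, and we find the leading constant in the exponent of this gain. The sampling term is governed by a modulus of continuity that has its own phase transition. Without noise, random designs improve this term polynomially.

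## 1 Introduction

Functional classification asks for the label $Y\in\{-1,1\}$ of a random function $X$ on $[0,1]^q$, given $n$ labeled examples. Each function is usually recorded at only $m$ locations. These may vary between subjects, and the readings may be noisy.

Wang et al. [2026] model the posterior probability as a smooth function of infinitely many scores of $X$. Let $\alpha$ be the margin exponent, $\beta^*$ the effective smoothness of the posterior and $\tau$ the smoothness of the curves, and put
$$A=2+\alpha+1/\beta^*,\qquad r_n=n^{-(1+\alpha)/A}.$$
Their Theorems 3.1 and 3.3 state the minimax rate $r_n+m^{-\tau(1+\alpha)}$, up to a power of $\log n$, and they leave adaptation open. This raises the question: *what is the exact order of the risk, how does it depend on the observation scheme, and can one transformer procedure attain it without knowing the model parameters?*

We answer this question in Theorems 3.1 and 3.3 below. Table 1 summarizes the answer. Some entries correct the earlier statements, as Remarks 3.2 and 3.4 explain.

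**Table 1.** Comparison for $q=1$. Coordinate $j$ has smoothness of order $j^\theta$, and $\nu$ counts the least smooth coordinates. The modulus $\omega$ is defined in (2).

| | Stated in Wang et al. [2026] | This paper |
|---|---|---|
| Statistical term, mixed | $r_n$, up to logarithms | $r_n(\log n)^{(\nu-1)(1+\alpha)/A}$ |
| Statistical term, anisotropic, smooth curves | $r_n$, up to logarithms | $r_n\exp\{-\Theta((\log n)^{1/\theta}(\log\log n)^{1-1/\theta})\}$ |
| Sampling term, grid | $m^{-\tau(1+\alpha)}$ | $\omega(m^{-\tau})^{1+\alpha}$ |
| Sampling term, random design | not treated | $\omega(m^{-\tau-1/2})^{1+\alpha}$ |
| Noise of level $\sigma$ | not treated | adds $\omega(\sigma m^{-1/2})^{1+\alpha}$ |
| Gap between the bounds | power of $\log n$ | constant |
| Tuning | uses the parameters | data-driven |

**Related work.** The smoothness classes come from Okumoto and Suzuki [2022] and Takakura and Suzuki [2023], who study regression. Ingster and Stepanova [2011] treat infinite-variate anisotropic classes in white noise. Jiao [2026] uses decay of the input coordinates in network approximation. The exponent of $r_n$ is that of Audibert and Tsybakov [2007], whose hypercube argument we adapt. In finite dimension, Xing et al. [2021] and Zhang et al. [2026] obtain two-term classification rates under input perturbations. Sampling thresholds were found for Gaussian functional classification by Wang et al. [2021], and for mean estimation under common and independent designs by Cai and Yuan [2011].

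We borrow several tools. The probit loss as a Gaussian average of classification errors is due to Langford and Shawe-Taylor [2002]. PAC-Bayes bounds under a margin condition are developed by Catoni [2007] and Alquier et al. [2016], and margin-adaptive validation by Massart [2007]. We use the information gain of Srinivas et al. [2010] and the design argument of Kiefer and Wolfowitz [1960]. The gain of $m^{-1/2}$ from randomized integration is due to Bakhvalov [1959]. Krieg et al. [2022] obtain it for Sobolev functions from independent uniform points, and our score estimator follows their idea.

**Contributions.**

- **An exact phase transition.** Upper and lower bounds agree up to constants, jointly in $n$, $m$ and $\sigma$, under both designs.
- **Faster learning from smooth curves.** We compute how a Besov constraint on $X$ lowers the complexity of an anisotropic class.
- **Adaptation at no cost in rate.** One validation procedure attains all these rates.

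**Notation and mathematical conventions.** We write $\lg=\log_2$, $\Phi$ for the standard normal distribution function, $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Constants may depend on the basis and the fixed model parameters, but not on $n$, $m$ or $\sigma$.

Fix an orthonormal basis $(\phi_j)$ of $L^2=L^2([0,1]^q)$. Put $\xi_j(x)=\langle x,\phi_j\rangle$ and $\mathcal G(x)=((1+e^{-\xi_j(x)})^{-1})_{j\ge1}$. A *frequency* $u$ is a finitely supported integer sequence. Let $w(0)=0$ and $w(k)=\lfloor\lg|k|\rfloor+1$ for $k\ne0$. Positive numbers $\beta_j$ define a *profile* of one of two types:
$$\gamma(u)=\sum_j\beta_jw(u_j)\quad\text{(mixed)},\qquad\gamma(u)=\max_j\beta_jw(u_j)\quad\text{(anisotropic)}.$$

## 2 Functional transformer classifier

### 2.1 Architecture

We use the architecture of Wang et al. [2026]: an affine embedding of the entries of $z=\mathcal G(x)$ with positional vectors, one residual layer of windowed softmax attention, a token-wise ReLU network and a linear readout. We fix all weights except the output layer of the ReLU network.

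Given a working profile $\gamma'$ on $J$ coordinates and a cutoff $T$, let
$$\Psi(z)=\big(2^{-\gamma'(u)}\cos(2\pi u\cdot z),\ 2^{-\gamma'(u)}\sin(2\pi u\cdot z)\big)_{u\in\mathbb Z^J,\ \gamma'(u)\le T}.$$

**Embedding and attention.** Token $j$ is $(z_j,1,\mathbf e_j,\mathbf 0)\in\mathbb R^{2J+2}$, where $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^J$, or zero if $j>J$. There are $J$ heads, and the window size is $J$. Head $h$ has the constant scalar query $B_0$, uses entry $h$ of $\mathbf e_j$ as its key, and writes $z_j$ into the $h$th empty slot. The first token then holds numbers $\hat z_h$ with $|\hat z_h-z_h|\le Je^{-B_0}$.

**Network and readout.** One hidden ReLU layer computes piecewise linear interpolants of the sine and cosine at each $2\pi u\cdot\hat z$. The readout keeps the first token. With $B_0$ large and the interpolation fine, this gives a map $v$ with
$$\sup_z\|v(z)-\Psi(z)\|\le1/n,$$
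and every score $\vartheta^\top v(z)$ is a functional transformer. For the configuration used in our proof, $J=O((\log n)^{1/\theta})$, and the width and fixed weights are polynomial in $n$.

### 2.2 Classification

Each subject is represented by a curve $\widetilde X$. It equals $X$ under full observation and is otherwise computed as in Appendix B. On the first $n_1=\lfloor n/2\rfloor$ subjects we solve
$$\hat\vartheta\in\arg\min_\vartheta\ \frac1{n_1}\sum_{i\le n_1}\Phi\big(-Y_i\,\vartheta^\top v(\mathcal G(\widetilde X_i))\big)+\lambda\|\vartheta\|^2.\tag{1}$$
The loss is half the hinge loss of the squashed output $2\Phi(\vartheta^\top v)-1$. The fitted rule is the sign of $\hat\vartheta^\top v$. Among the configurations listed in Appendix B, $\widehat C$ is the fitted rule with the fewest errors on the remaining subjects.

## 3 Minimax excess-risk theory

Let $\eta(x)=\mathbb P(Y=1\mid X=x)$, and let $C^*$ be the Bayes rule based on the whole curve. The excess risk under a law $Q$ is $\mathcal E_Q(\widehat C)=\mathbb P(\widehat C\ne Y)-\mathbb P(C^*(X)\ne Y)$. The test subject is observed in the same way as the training subjects.

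**Function class.** Put $\mu_u=4^{-\gamma(u)}$. The space $\mathcal F_\gamma$ consists of the real functions $f(z)=\sum_u\hat f_ue^{2\pi iu\cdot z}$ on $[0,1]^\infty$ with
$$\|f\|_\gamma^2=\sum_u|\hat f_u|^2/\mu_u<\infty.$$
This is the space of Wang et al. [2026] in complex notation. Let $\beta_{\min}=\min_j\beta_j=\beta_{j_*}$, and let $\nu$ be the number of indices attaining the minimum. Set $\beta^*=\beta_{\min}$ in the mixed case and $\beta^*=(\sum_j\beta_j^{-1})^{-1}$ in the anisotropic case.

**Definition 1.** For a wavelet basis $(\varphi_{l,k})$ of regularity greater than $\tau$ (see Appendix A), let
$$\mathcal S^\tau(R)=\Big\{x:\ \sup_{l\ge0}2^{l\tau}\Big(\sum_k\langle x,\varphi_{l,k}\rangle^2\Big)^{1/2}\le R\Big\},\qquad s=\tau/q.$$

**Assumption 1 (Margin).** For some $\alpha\ge0$, $\mathbb P(|2\eta(X)-1|\le y)\le c_0y^\alpha$ for all $y>0$.

**Assumption 2 (Smoothness).** $2\eta-1=f\circ\mathcal G$ with $\|f\|_\gamma\le M$. Moreover $\beta^*>1/2$ and $\beta_j\asymp j^\theta$, with $\theta>0$ in the mixed case and $\theta>1$ in the anisotropic case.

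**Assumption 3 (Inputs).** $X$ takes values in $\mathcal X$, which is $L^2$ or $\mathcal S^\tau(R)$. The norms $\|\phi_j\|_\infty$ grow at most polynomially. If $\gamma$ is anisotropic and $\mathcal X=\mathcal S^\tau(R)$, then $(\phi_j)$ is the wavelet basis, listed level by level.

The condition $\beta^*>1/2$ gives $f\circ\mathcal G$ a meaning. The set $\mathcal G(L^2)$ is Lebesgue-null, and by Lemma 1 point evaluation is bounded on $\mathcal F_\gamma$ when $\beta^*>1/2$ and unbounded when $\beta^*<1/2$.

Let $\mathcal Q$ be the set of laws satisfying Assumptions 1–3. For the lower bounds, $c_0$ must exceed a constant given in Section C.1. Write $\mathfrak R_{n,m}=\inf_{\widetilde C}\sup_{Q\in\mathcal Q}\mathcal E_Q(\widetilde C)$, where $m=\infty$ means full observation.

### 3.1 Fully observed functional data

The following quantity is an averaged form of the fat-shattering dimension [Kearns and Schapire, 1994]. Let $d(t)$ be the largest $k$ for which there are $z^1,\dots,z^k\in\mathcal G(\mathcal X)$ and $g_1,\dots,g_k\in\mathcal F_\gamma$ with
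$$g_i(z^l)=\mathbb 1\{i=l\},\qquad\sum_i\|g_i\|_\gamma^2\le t^{-2}.$$
Define $t_n=\inf\{t>0:d(t)\le nt^{2+\alpha}\}$. For $\theta>1$, with $\zeta$ the Riemann zeta function, put
$$\Lambda(T)=\sum_{j\ge1}\min\Big\{\frac T{\beta_j},\ \frac{2s+1}{2\theta}\lg T\Big\},\qquad c_\theta=\zeta(1/\theta)+\sum_{k\ge1}k^{-1/\theta}\lg\frac{2^{k+1}-1}{2^{k+1}-2}.$$

**Theorem 3.1 (Dense regime).** *Under Assumptions 1–3, for all large $n$,*
$$\mathfrak R_{n,\infty}\asymp\sup_{Q\in\mathcal Q}\mathcal E_Q(\widehat C)\asymp t_n^{1+\alpha}.$$
*Write $t_n^{1+\alpha}=(\ell_n/n)^{(1+\alpha)/A}$. Then the following hold.*

1. *For mixed smoothness, $\ell_n\asymp(\log n)^{\nu-1}$.*
2. *For anisotropic smoothness and $\mathcal X=\mathcal S^\tau(R)$,*
$$\lg\ell_n=-\Big(1-\frac1{2\beta^*}+o(1)\Big)\Lambda\Big(\frac{\lg n}A\Big).$$
3. *For anisotropic smoothness and $\mathcal X=L^2$, $\lg\ell_n=O((\lg n)^{1/\theta})$. If $\beta_j\sim bj^\theta$, then $\lg\ell_n=(c_\theta+o(1))(\lg n/(Ab))^{1/\theta}$.*

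**Remark 3.2 (Rate interpretation).** Splitting the sum where its two arguments cross gives $\Lambda(T)\asymp T^{1/\theta}(\lg T)^{1-1/\theta}$. If $\beta_j\sim bj^\theta$, then
$$\Lambda(T)\sim\frac\theta{\theta-1}\Big(\frac Tb\Big)^{1/\theta}\Big(\frac{2s+1}{2\theta}\lg T\Big)^{1-1/\theta}.$$
So in case 2 the risk is $o(r_n(\log n)^{-k})$ for every $k$. The reason is that high-order scores of a smooth curve lie in short intervals, on which the posterior has little room to oscillate.

We read the theorems of Wang et al. [2026] on a ball of $\mathcal F_\gamma$, as their lower-bound proof does. That proof postulates a pure power law for the entropy. In case 1 with $\nu=1$, their lower bound is the exact rate, and we remove the logarithm from their upper bound. In case 2, the lower bound of their Theorem 3.3 fails for large $m$. Their upper bound fails in case 1 for large $\nu$, and in case 3 when $c_\theta>0$. The latter occurs for large $\theta$, since $c_\theta\to1/2$.

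### 3.2 Discretely observed functional data and phase transition

Now let $\mathcal X=\mathcal S^\tau(R)$. For each subject we observe the locations $S_l$ and
$$W_l=X(S_l)+\sigma\varepsilon_l,\qquad l=1,\dots,m,$$
where $0\le\sigma\le1$ and the $\varepsilon_l$ are independent standard normal variables. Locations, errors and $(X,Y)$ are independent. We consider two designs.

- **Grid.** The locations are $\{1/k,\dots,1\}^q$, with $m=k^q$ and $\tau>q/2$. Put $\epsilon_m=m^{-s}+\sigma m^{-1/2}$.
- **Random.** The locations are independent and uniform, drawn anew for each subject, and $\tau>0$ is arbitrary. Put $\epsilon_m=m^{-s-1/2}+\sigma m^{-1/2}$.

Define
$$\omega(h)=\Big(\sum_u\mu_u\min(1,h|u_{j_*}|)^2\Big)^{1/2},\qquad\kappa=\beta_{\min}\Big(1-\frac1{2\beta^*}\Big).\tag{2}$$

**Theorem 3.3 (Exact phase transition).** *Under Assumptions 1–3 and either design, for all large $n$ and $m$ and all $\sigma\in[0,1]$,*
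$$\mathfrak R_{n,m}\asymp\sup_{Q\in\mathcal Q}\mathcal E_Q(\widehat C)\asymp t_n^{1+\alpha}+\omega(\epsilon_m)^{1+\alpha}.$$
*The classifier $\widehat C$ does not depend on $\alpha,c_0,(\beta_j),M,\tau,R,\sigma$ or the type of profile. As $h=2^{-L}\to0$, the modulus behaves as follows.*

1. *If $\kappa>1$, then $\omega(h)\asymp h$.*
2. *For mixed smoothness, $\omega(h)\asymp h\sqrt L$ if $\kappa=1$, and $\omega(h)\asymp h^\kappa$ if $\kappa<1$.*
3. *For anisotropic smoothness with $\kappa\le1$, $\lg\omega(h)=-\kappa L+O(L^{1/\theta})$. If $\beta_j\sim bj^\theta$, the remainder is $(c/2+o(1))(\beta_{\min}L/b)^{1/\theta}$, where $c=c_\theta$ for $\kappa<1$ and $c=\max(c_\theta,0)$ for $\kappa=1$.*

**Remark 3.4 (Phase transition thresholds).** Let $\kappa>1$. The dense rate is attainable if and only if $m\gtrsim m^*$, where
$$m^*=\begin{cases}t_n^{-1/s}&\text{on a noiseless grid},\\ t_n^{-2/(2s+1)}&\text{under a noiseless random design},\\ t_n^{-2}&\text{for fixed }\sigma>0.\end{cases}$$
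For mixed smoothness with $\kappa<1$, replace $t_n$ by $t_n^{1/\kappa}$. The classifier $\widehat C$ has the same thresholds, so the intermediate regime of Wang et al. [2026] disappears.

Their sampling bound treats $\eta$ as Lipschitz, which the class does not guarantee when $\kappa<1$. For example, take $q=\tau=\alpha=1$, $\sigma=0$ and mixed smoothness $\beta_j=j$. Their stated rate is $n^{-1/2}+m^{-2}$ up to logarithms. The true rate is $n^{-1/2}+m^{-1}$ on the grid and $n^{-1/2}+m^{-3/2}$ under the random design.

## 4 Conclusion and limitations

The minimax risk is determined by two quantities: the dimension $d(t)$ on the set of attainable scores, and the modulus $\omega$ at the accuracy with which a score can be estimated. A validated transformer attains this risk.

Our guarantees concern a global minimizer of the nonconvex problem (1) and a large validation grid. We make no claim about running time, or about unpenalized hinge minimization over all weights. In the anisotropic case we impose the growth condition on $(\beta_j)$ itself, whereas Wang et al. [2026] impose it on the rearranged sequence. For $\mathcal X=L^2$ this only relabels the basis, but on the Besov ball it is a restriction, as is our use of the wavelet basis there.

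## A Additional definitions and auxiliary results

### A.1 The Besov ball

We use the boundary-adapted tensor-product wavelets of Cohen et al. [1993], with the scaling functions included in level $0$. Level $l$ has $\asymp2^{lq}$ elements, and the supremum in Definition 1 is an equivalent norm on $B^\tau_{2,\infty}$.

Fix an integer $r$ above the regularity of the wavelets. "Polynomial" means of degree less than $r$ in each variable. Divide $[0,1]^q$ into $k^q$ equal cells. We use three standard facts.

- **(B1)** Every $x\in\mathcal S^\tau(R)$ is within $Ck^{-\tau}$ in $L^2$ of a function that is polynomial on each cell.
- **(B2)** Let $\tau>q/2$ and $m=k^q$. Let $\mathcal O_m$ interpolate grid values on each cell from a nearest block of $r^q$ nodes. Then $\|\mathcal O_mW\|_2\lesssim m^{-1/2}\|W\|$. From exact values it recovers each $x\in\mathcal S^\tau(R)$ with $L^2$ error $O(k^{-\tau})$.
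- **(B3)** Fix a smooth $\psi\ge0$ supported inside the unit cube, with $\|\psi\|_2=1$. Let $\psi_l$ be its $L^2$-normalized copy on cell $l$. There is $c_1>0$ such that $\sum_la_l\psi_l\in\mathcal S^\tau(R)$ whenever $\|a\|\le c_1k^{-\tau}$.

The first two follow from the Bramble–Hilbert lemma and real interpolation [Brenner and Scott, 2008, Chapters 4 and 14]. The third follows from $\|x\|_{B^\tau_{2,\infty}}\lesssim\|x\|_2^{1-\tau/r}\|x\|_{H^r}^{\tau/r}$.

### A.2 Complexity of the latent class

Let $N(T)=\#\{u:\gamma(u)\le T\}$.

**Lemma 1.** *In the mixed case, $N(T)\asymp2^{T/\beta^*}(1+T)^{\nu-1}$. In the anisotropic case, $\lg N(T)=T/\beta^*+O(T^{1/\theta})$, and the remainder is $(c_\theta+o(1))(T/b)^{1/\theta}$ if $\beta_j\sim bj^\theta$.*

*Proof.* Exactly $2^i$ integers $k$ have $w(k)=i$. In the mixed case, the frequencies supported on the $\nu$ least smooth coordinates therefore give the stated order. The other coordinates multiply the upper bound by at most $\prod_{\beta_j>\beta^*}(1-2^{1-\beta_j/\beta^*})^{-1}<\infty$.

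In the anisotropic case,
$$\{u:\gamma(u)\le T\}=\{u:|u_j|<n_j/2\text{ for all }j\},\qquad n_j=2^{\lfloor T/\beta_j\rfloor+1}-1.$$
Hence $\lg N(T)-T/\beta^*=\sum_jH(T/\beta_j)$, where $H(y)=\lg(2^{\lfloor y\rfloor+1}-1)-y$. Since $|H(y)|\le\min(1,y)$, the sum is $O(T^{1/\theta})$. If $\beta_j\sim bj^\theta$, dominated convergence shows that the sum divided by $(T/b)^{1/\theta}$ tends to $\int_0^\infty H(y^{-\theta})\,dy$. This integral equals $c_\theta$, because
$$H(y)=-\{y\}+\sum_{1\le k\le y}\lg\frac{2^{k+1}-1}{2^{k+1}-2},\qquad\zeta(a)=-a\int_0^\infty\{y\}y^{-a-1}dy\quad(0<a<1),$$
where $\{y\}$ is the fractional part. ∎

Since $\beta^*>1/2$, there is $\delta_0>0$ with
$$\sum_u4^{-(1-2\delta_0)\gamma(u)}<\infty.\tag{3}$$
Thus $\mathcal F_\gamma$ has the bounded reproducing kernel $K(z,z')=\sum_u\mu_ue^{2\pi iu\cdot(z-z')}$. Write $K_z=K(\cdot,z)$. The information gain is
$$\Gamma(t)=\sup\log\det\big(I+\mathbf K/(kt^2)\big).$$
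The supremum is over all $k$ and all lists of $k$ points of $\mathcal G(\mathcal X)$, with repetitions allowed, and $\mathbf K$ is the Gram matrix of the list.

We use three properties of $P\mapsto\log\det(I+P)$ on positive semidefinite matrices. It is monotone, it is subadditive, and it is at most $\sum_i\log(1+P_{ii})$ in every orthonormal basis. Also, $\mathbf K/k$ has the same nonzero eigenvalues as the empirical second-moment operator of any feature map for the kernel.

**Lemma 2.** *For every $t>0$,*
$$d(t)\log2\le\Gamma(t)\le1+2\int_{t/2}^\infty d(y)\,\frac{dy}y.$$

*Proof.* For given points, the least value of $\sum_i\|g_i\|_\gamma^2$ is $\operatorname{tr}\mathbf K^{-1}$. If this is at most $t^{-2}$, the eigenvalues of $kt^2\mathbf K^{-1}$ have mean at most one. Jensen's inequality for $y\mapsto\log(1+1/y)$ gives the first bound.

Let $a_k=\sup\{y:d(y)\ge k\}$. Let $V_k$ be the supremum of the Gram determinants of $k$ points, with $V_0=1$. By Cramer's rule, every nonsingular Gram matrix of size $k$ satisfies
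$$a_k^{-2}\le\operatorname{tr}\mathbf K^{-1}\le kV_{k-1}/\det\mathbf K.$$
Hence $V_k/k!\le\prod_{i\le k}a_i^2$. Expanding in principal minors,
$$\det\Big(I+\frac{\mathbf K}{kt^2}\Big)\le\sum_{l\ge0}\frac{V_l}{l!\,t^{2l}}\le\sum_{l\ge0}4^{-l}\prod_{i\le l}\Big(\frac{2a_i}t\Big)^2\le\frac43\prod_{i\ge1}\max\Big(1,\frac{2a_i}t\Big)^2.$$
Take logarithms and use $\#\{i:a_i>y\}\le d(y)$. ∎

**Lemma 3.** *Suppose that $\mathcal X=L^2$ or that $(\phi_j)$ is the wavelet basis. Then $\Gamma(t)\lesssim1+d(t/2)$. The same holds for the subspace of functions of finitely many given coordinates, on the open unit cube.*

*Proof.* By Lemma 2 and a geometric sum, it suffices to show that $d(t/C)\ge2d(t)$ for some constant $C$ and all $t$.

Let $F$ index wavelet level $0$ if $\mathcal X$ is the ball, and let $F=\{1\}$ otherwise. Take $z^i,g_i$ attaining $d(t)$, and fix a large integer $D$. For $e\in\{0,1\}$, obtain $z^{i,e}$ from $z^i$ by setting
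$$z^{i,e}_j=\tfrac12+\big(z^i_j+e\,\mathbb 1\{j=1\}\big)/D\qquad(j\in F).$$
The ball constrains each level separately, so these points lie in $\mathcal G(\mathcal X)$ when $D$ is large. Define
$$g_{i,e}(z)=g_i\big(D(z_F-\tfrac12),z_{F^c}\big)\,\frac{\sin2\pi(z_1-z_1^{i,1-e})}{\sin2\pi(z_1^{i,e}-z_1^{i,1-e})}.$$
By periodicity, $g_{i,e}$ equals one at $z^{i,e}$ and vanishes at the other new points. The construction sends a frequency $u_F$ to $Du_F\pm\mathbf e_1$, which raises $\gamma$ by at most a constant. The denominator is $\pm\sin(2\pi/D)$. Hence $\|g_{i,e}\|_\gamma\lesssim\|g_i\|_\gamma$. ∎

**Lemma 4.** *Let $t=2^{-L}\to0$ and $p=1/(2\beta^*)$. Under Assumptions 2 and 3, $\Gamma(t)\lesssim d(t/2)$. In the three cases of Theorem 3.1, respectively:*

1. *$d(t)\asymp2^{L/\beta^*}L^{\nu-1}$;*
2. *$\lg d(t)=L/\beta^*-(1-p+o(1))\Lambda(L)$;*
3. *$\lg d(t)$ has the expansions given for $\lg N(L)$ in Lemma 1.*

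*Proof.* Let $D_T(z,z')=\sum_{\gamma(u)\le T}e^{2\pi iu\cdot(z-z')}$, with Gram matrix $\mathbf D_T$. Then $K\preceq\sum_{T=0}^\infty4^{1-T}D_T$, so
$$\Gamma(t)\le\sum_{T=0}^\infty\Gamma_T,\qquad\Gamma_T:=\sup\log\det\big(I+4^{1+L-T}\mathbf D_T/k\big)\le N(T)\log(1+4^{1+L-T}).\tag{4}$$
Fix $\varepsilon>0$. By Lemma 1 and $0<1/\beta^*<2$, the terms with $|T-L|>\varepsilon L$ sum to at most $2^{L/\beta^*-c\varepsilon L}$ for large $L$.

*Case 1.* Summing (4) gives $d(t)\lesssim\Gamma(t)\lesssim2^{L/\beta^*}L^{\nu-1}$.

For the converse, consider functions of the $\nu$ least smooth coordinates on $(0,1)^\nu$. Their characters with $\gamma(u)\le L$ are orthonormal on a fine product grid. The information gain of this subspace is therefore $\gtrsim2^{L/\beta^*}L^{\nu-1}$. Lemma 3 gives the same lower bound for its dimension $d(t)$.

The projection of $\mathcal G(\mathcal X)$ on these coordinates contains a cube, because $\mathcal X$ is convex and symmetric and has dense span. A fixed fraction of the interpolation points lies in one translate of that cube. Translating those points and their functions $g_i$ preserves norms. This proves the lower bound for $d(t)$, and also $\Gamma(t)\lesssim d(t/2)$, for every basis.

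In the other two cases, $\Gamma(t)\lesssim d(t/2)$ follows from Lemma 3.

*Case 3.* Consider the $N(T)$ lattice points with $z_j=\frac12+i_j/n_j$ and integers $|i_j|<n_j/2$. The functions $D_T(\cdot,z)/N(T)$ interpolate the indicators of these points and have squared norms at most $4^T/N(T)$. So if $k$ lattice points lie in $\mathcal G(\mathcal X)$, then
$$d(2^{-L})\ge k\quad\text{whenever}\quad4^Tk/N(T)\le4^L.\tag{5}$$
For $\mathcal X=L^2$ this gives $d(t)\ge N(L)$. The matching upper bound follows from (4) by letting $\varepsilon\to0$.

*Case 2.* Let $J=\max\{j:\beta_j\le T\}$. Then $J\asymp T^{1/\theta}=o(\Lambda(T))$. If $\varrho=J^{-s-1/2+o(1)}$, then
$$\lg\prod_{j\le J}\max(\varrho,1/n_j)=-(1+o(1))\Lambda(T).\tag{6}$$
Indeed, $\lg n_j=T/\beta_j+O(1)$, $\sum_{j>J}T/\beta_j=O(J)$ and $\lg(1/\varrho)\sim\frac{2s+1}{2\theta}\lg T$. Omitting the factors with $j\le J_1:=\lfloor J/\lg J\rfloor$ changes the left side of (6) by only $O(J)$.

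*Lower bound.* Take $\varrho=cJ^{-s-1/2}$ with $c$ small. A lattice point with all $|z_j-\frac12|\le\varrho$ comes from a score vector supported on the first $J$ indices, of norm $O(cJ^{-s})$. It therefore lies in $\mathcal G(\mathcal X)$. The number $k$ of such points is within a factor $3^J$ of $\prod_{j\le J}\max(1,\varrho n_j)$. By (6), $\lg(k/N(T))\sim-\Lambda(T)$. Thus (5) applies with $T=L+(\frac12-\varepsilon)\Lambda(L)$ and gives
$$\lg d(t)\ge L/\beta^*-(1-p+O(\varepsilon))\Lambda(L).$$

*Upper bound: counting cells.* Assign $z\in\mathcal G(\mathcal X)$ to the cell $(i_j)_{j\le J}$ obtained by rounding $n_j(z_j-\frac12)$ toward zero. Then $|i_j|<n_j/2$ and $|i_j|/n_j\le|\xi_j|$. On the ball, $\sum_{j>J_1}\xi_j^2\lesssim J_1^{-2s}$. By the Cauchy–Schwarz inequality,
$$\sum_{J_1<j\le J}|i_j|/n_j\le J\varrho,\qquad\text{where now }\varrho=CJ_1^{-s}J^{-1/2}.$$
The number of integer solutions of this inequality is at most
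$$e^J\prod_{J_1<j\le J}\ \sum_{i\in\mathbb Z}e^{-|i|/(n_j\varrho)}\le e^J\prod_{J_1<j\le J}(1+2n_j\varrho).$$
Each index $j\le J_1$ contributes at most $n_j$ values. By (6), the number $\mathcal N$ of occupied cells is at most $N(T)2^{-(1+o(1))\Lambda(T)}$.

*Upper bound: information within a cell.* The kernel $D_T$ has the feature map $N(T)^{1/2}\bigotimes_{j\le J}h_j(z_j)$, where $h_j(y)=n_j^{-1/2}(e^{2\pi iuy})_{|u|<n_j/2}$. On a cell, the term of order $l$ in the Taylor series of $h_j$ at $\frac12+i_j/n_j$ has norm at most $\pi^l/l!$. Orthonormalize the successive derivatives at that point. In the resulting basis, coordinate $l\ge0$ of $h_j(z_j)$ has modulus at most $b_l=\sum_{i\ge l}\pi^i/i!$, and $\sum_lb_l^{2p}<\infty$.

Suppose a fraction $\pi_c$ of the list lies in cell $c$. Use subadditivity over cells, the diagonal bound in each cell's tensor basis, and $\log(1+y)\le y^p/p$. For $a>0$ this gives
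$$\log\det(I+a\mathbf D_T/k)\le\frac{(aN(T))^p}p\Big(\sum_lb_l^{2p}\Big)^J\sum_c\pi_c^p\le C^J(aN(T))^p\,\mathcal N^{1-p}.$$
With $a=4^{1+L-T}$ and $2p=1/\beta^*$, Lemma 1 yields
$$\lg\Gamma_T\le L/\beta^*-(1-p+o(1))\Lambda(T).$$
Use this in (4) for $|T-L|\le\varepsilon L$, let $\varepsilon\to0$, and apply Lemma 2. ∎

The definition of $t_n$ gives
$$d(2t_n)\lesssim nt_n^{2+\alpha}\lesssim d(t_n/2).\tag{7}$$
By Lemma 4, $\lg(1/t_n)\sim A^{-1}\lg n$. Since $\ell_n=nt_n^{2+\alpha}\cdot t_n^{1/\beta^*}$, statements 1–3 of Theorem 3.1 follow.

### A.3 The modulus of continuity

The function $\omega$ is nondecreasing and subadditive, and $\omega(ah)\le\max(1,a)\,\omega(h)$. Also $\omega(h)\gtrsim h$ on $[0,1]$. Identify a curve with its score sequence, and put
$$\|x\|_*=\sum_jj^{-2}\|\phi_j\|_\infty^{-1}|\xi_j(x)|.$$

**Lemma 5.** *Statements 1–3 of Theorem 3.3 hold. Moreover, let $z=\mathcal G(x)$ and $z'=\mathcal G(x')$ with $x,x'\in L^2$.*

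*(a) For every $\epsilon>0$, $\|K_z-K_{z'}\|_\gamma\lesssim\omega(\epsilon)(1+\|x-x'\|_*/\epsilon)$.*

*(b) If $h=|z_{j_*}-z'_{j_*}|\le1/8$, then $\|K_z-K_{z'}\|_\gamma\gtrsim\omega(h)$.*

*Proof.* In the mixed case $\mu_u$ factorizes, so $\omega(h)^2\asymp\sum_{i\ge1}4^{-\kappa i}\min(1,2^ih)^2$. This gives the three stated orders. In the anisotropic case, $\mu_u\asymp\sum_{T\ge\gamma(u)}4^{-T}$ over integers $T$, so
$$\omega(h)^2\asymp\sum_{T\ge\beta_{\min}}4^{-\kappa T/\beta_{\min}}\big(N(T)2^{-T/\beta^*}\big)\min\big(1,4^{T/\beta_{\min}-L}\big).$$
Lemma 1 describes the middle factor. For $\kappa>1$ the sum is of order $h^2$. For $\kappa<1$, the product of the outer factors decreases geometrically on both sides of $T=\beta_{\min}L$. For $\kappa=1$, that product is constant up to this point and decreases geometrically afterwards. Statement 3 follows.

(a) Define $\omega_j$ as in (2), with $j$ in place of $j_*$. If $|u_j|>|u_{j_*}|$, exchanging these two entries does not increase $\gamma$. Hence $\omega_j^2\le2\omega^2$.

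If $\beta_j\ge1/\delta_0$ and $u_j\ne0$, then $u_j^2\le4^{\delta_0\gamma(u)}$ and $\gamma(u)\ge\beta_j$. So (3) gives $\omega_j(h)\lesssim2^{-\delta_0\beta_j}h$. Together, these bounds give $\omega_j\lesssim2^{-\delta_0\beta_j}\omega$ on $[0,1]$ for all $j$. By Minkowski's inequality,
$$\|K_z-K_{z'}\|_\gamma\le2\pi\sum_j\omega_j(|z_j-z_j'|)\lesssim\omega(\epsilon)\sum_j2^{-\delta_0\beta_j}\big(1+|\xi_j(x-x')|/\epsilon\big).$$
The weights decay faster than any power of $j$, which proves (a).

(b) Averaging over the sign of $u_{j_*}$,
$$\|K_z-K_{z'}\|_\gamma^2=2\sum_u\mu_u\big(1-\cos2\pi u\cdot(z-z')\big)\ge2\sum_u\mu_u\big(1-|\cos2\pi u_{j_*}h|\big)\ge\sum_u\mu_u\sin^2(2\pi u_{j_*}h).$$
The weight $\mu_u$ is constant as $u_{j_*}$ ranges over a dyadic block $2^{i-1}\le|u_{j_*}|<2^i$. The mean of the squared sine over this block is $\gtrsim\min(1,2^ih)^2$. This holds termwise if $2^ih\le1/4$, and follows by summing a geometric series otherwise. ∎

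## B Algorithms and tuning parameter selection

### B.1 Estimating the scores

**Grid.** Set $\hat\xi_j=\langle\mathcal O_mW,\phi_j\rangle$.

**Random design.** Split a subject's observations into $2k_0+1$ groups of $2m_1$ points, with $m_1$ as large as possible. Treat each group as follows.

In the unit cube, fix $r^q$ disjoint small boxes around a tensor grid. Choose them so that polynomial interpolation at any choice of one point per box has a uniformly bounded inverse. Rescale these boxes to every dyadic cube.

Let $l_0=\lfloor q^{-1}\lg m_1\rfloor$. Stage $i=0,\dots,l_0$ uses cubes of side $2^{i-l_0}$ and its own $\lfloor m_1/(2(i+1)^2)\rfloor$ points from the first half of the group. A cube is *filled* if each of its boxes contains a point of that stage. On a filled cube, interpolate the readings at the first point of each box. The pilot $\hat x(y)$ is the interpolant from the first stage at which the cube containing $y$ is filled, and is zero if there is no such stage.

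Using the second half of the group, form
$$\langle\hat x,\phi_j\rangle+\frac1{m_1}\sum_l\big(W_l-\hat x(S_l)\big)\phi_j(S_l).\tag{8}$$
Let $\hat\xi_j$ be the median of (8) over the groups, or zero if $m_1=0$.

**Lemma 6.** *Fix an integer $k_0>\alpha/2$. Under either design, for large $m$,*
$$\sup_{x\in\mathcal S^\tau(R)}\mathbb E_x\|\hat\xi-\xi(x)\|_*^{\alpha+2}\lesssim\epsilon_m^{\alpha+2}.$$

*Proof.* By Minkowski's inequality, it suffices to bound the $L^{\alpha+2}$ error of $\hat\xi_j$ by $C\|\phi_j\|_\infty\epsilon_m$. On the grid, (B2) gives a bias $O(m^{-s})$ and a Gaussian error with standard deviation $O(\sigma m^{-1/2})$.

Consider the random design. A cube $E$ of stage $i$ is unfilled with probability $p_i\le C\exp(-c2^{iq}/(i+1)^2)$. Given that it is filled, its nodes are uniform in their boxes. By stability of interpolation, the expected squared $L^2(E)$ error is then at most a constant times
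$$\inf_{P\text{ polynomial}}\|x-P\|_{L^2(E)}^2+\sigma^2|E|.$$
The stages are independent. With $p_{-1}=1$, (B1) therefore gives
$$\mathbb E\|\hat x-x\|_2^2\lesssim\sum_{i=0}^{l_0+1}p_{i-1}\big(4^{i\tau}m^{-2s}+\sigma^2\big)\lesssim m^{-2s}+\sigma^2.$$
The last summand covers the event that all stages fail.

Given the pilot, (8) is unbiased, with variance at most $\|\phi_j\|_\infty^2(\|\hat x-x\|_2^2+\sigma^2)/m_1$. Its mean squared error is thus $O(\|\phi_j\|_\infty^2\epsilon_m^2)$. The median errs by more than $y\|\phi_j\|_\infty\epsilon_m$ only if $k_0+1$ groups do. This has probability $O(y^{-2k_0-2})$, and $2k_0+2>\alpha+2$. ∎

### B.2 The validation grid

Let $E_n=\lceil\exp\sqrt{\log n}\rceil$. A configuration consists of:

- a type of profile, and positive integers $J,T,k_0\le E_n$;
- numbers $\beta_1',\dots,\beta_J'\in(0,E_n]$ that are multiples of $1/E_n$;
- a penalty $\lambda\in\{2^{-i}:0\le i\le E_n\}$;
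- numbers $\tau',R'\in(0,E_n]$ that are multiples of $2^{-E_n}$.

For discrete data, $\widetilde X$ minimizes $\|\hat\xi-\xi(x)\|_*$ over the compact set $\mathcal S^{\tau'}(R')$. All minimizers are chosen measurably. The logarithm of the number of configurations is $O(E_n\log E_n)=n^{o(1)}$.

## C Proofs

**Proof roadmap.** Appendix A evaluates $t_n$ and $\omega$, so only the risk bounds remain. Both lower bounds place mass of order $\delta^\alpha$ on inputs whose margin is at least $\delta$ and whose Bayes label cannot be determined. Both upper bounds follow from one PAC-Bayes argument, with a covariance chosen by optimal design.

### C.1 Proof of the lower bound in Theorem 3.1

**An anchor for the margin condition.** Fix $x_0\in\mathcal X$ with $\xi_1(x_0)>0$. Let $\chi_+$ and $\chi_-$ be smooth periodic functions of $z_1$, compactly supported in $(\frac12,1)$ and $(0,\frac12)$ respectively, with $\chi_\pm(\mathcal G(\pm x_0))=1$. There is $a_0\in(0,1)$ such that, whenever $\|g\|_\gamma\le a_0$, the function
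$$f=g+\big(a_0-g(\mathcal G(\pm x_0))\big)\chi_\pm$$
satisfies $\|f\|_\gamma\le M$ and $\|f\|_\infty\le\frac12$. We assume $c_0\ge a_0^{-\alpha}$.

Fix one of the two signs, and let $0<\delta\le a_0$. Let $\Pi$ be a law on $\mathcal X$ under which $\chi_\pm\circ\mathcal G=0$ and $|g\circ\mathcal G|\ge\delta$. Draw $X$ from $\Pi$ with probability $\pi_0=\delta^\alpha/2$, and otherwise set $X=\pm x_0$. Let $2\eta-1=f\circ\mathcal G$. This function equals $g\circ\mathcal G$ under $\Pi$ and equals $a_0$ at the anchor $\pm x_0$. Hence the resulting law belongs to $\mathcal Q$.

**The hypercube.** Let $t=t_n/2$, so that $d(t)>nt^{2+\alpha}$. One of $\chi_\pm$ vanishes on at least half of the points attaining $d(t)$. Keep those $k\ge nt^{2+\alpha}/2$ points, and let $\Pi$ be uniform on the corresponding curves.

Put $\delta=ct$, with $c$ small. For $\varsigma\in\{\pm1\}^k$, let $Q_\varsigma$ have the marginal above, with $\mathbb E(Y\mid X)$ equal to $\delta\varsigma_i$ at the $i$th curve and to $a_0$ at the anchor. Then $Q_\varsigma\in\mathcal Q$ whenever $g_\varsigma=\delta\sum_i\varsigma_ig_i$ has norm at most $a_0$. For uniform $\varsigma$ we have $\mathbb E\|g_\varsigma\|_\gamma^2\le c^2$, so this holds for at least $7/8$ of the sign patterns.

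Samples from neighboring patterns have Kullback–Leibler divergence $O(n\pi_0\delta^2/k)=O(c^{2+\alpha})$. Their total variation distance is thus at most $1/4$. By Assouad's argument, every classifier incurs on the $k$ curves an excess risk of at least $3\pi_0\delta/8$, on average over $\varsigma$. This part of the risk never exceeds $\pi_0\delta$, so the inadmissible patterns contribute at most $\pi_0\delta/8$ to the average. Therefore
$$\mathfrak R_{n,\infty}\ge\pi_0\delta/4\asymp t_n^{1+\alpha}.\qquad∎$$

### C.2 Proof of the upper bound in Theorem 3.1

A randomized rule assigns a probability of predicting $+1$ to the observations of a subject. Let $\Delta\in[-1,1]$ be its loss, averaged over the randomization, minus the loss of $C^*$. Let $\mathcal E=\mathbb E\Delta$, and let $\mathcal E_k$ be the average of $\Delta$ over $k$ subjects. For a distribution $\rho$ on rules, $\rho[\cdot]$ denotes integration.

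**Lemma 7.** *For a fixed prior $\rho_0$ on rules, any data-dependent $\hat\rho$ and any $t\in(0,1]$,*
$$\mathbb E\,\hat\rho[\mathcal E]\le\mathbb E\Big\{2\hat\rho[\mathcal E_k]+\frac{4\,\mathrm{KL}(\hat\rho,\rho_0)}{kt}\Big\}+c_0t^{1+\alpha}.$$

*Proof.* The observations are independent of $Y$ given $X$, so $\mathcal E=\mathbb E(|2\eta(X)-1|\,|\Delta|)$. By Assumption 1, $\mathbb E\Delta^2\le c_0t^\alpha+\mathcal E/t$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\log\mathbb Ee^{-t\Delta/2}\le-t\mathcal E/4+c_0t^{2+\alpha}/4.$$
Thus $\exp\{\frac{kt}4(\mathcal E-2\mathcal E_k-c_0t^{1+\alpha})\}$ has expectation at most one. Integrate over $\rho_0$, then apply the Donsker–Varadhan inequality and Jensen's inequality. ∎

We prove a statement that also covers discrete data. Let $C_1$ be a large constant, and let $t\in[C_1t_n,1]$ be such that $\lambda=t^{3+\alpha}$ is on the grid. Suppose that some available preprocessing gives
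$$\widetilde X\in\mathcal X,\qquad\mathbb E\big(|f(\mathcal G(X))-f(\mathcal G(\widetilde X))|^{\alpha+2}\mid X\big)\lesssim t^{\alpha+2}.\tag{9}$$
We show that $\mathcal E_Q(\widehat C)\lesssim t^{1+\alpha}$. Under full observation (9) is trivial, and we may take $t\asymp t_n$.

**Step 1: a good configuration.** Take the true type of profile, $T=\lceil\delta_0^{-1}\lg n\rceil$ and $J=\max\{j:\beta_j\le T\}$. Round $\beta_1,\dots,\beta_J$ up to the grid. Then $\gamma'\ge\gamma$, and for large $n$ we have $\gamma'\le\gamma+1$ on $\{\gamma\le T\}$.

Write the Fourier series of $f$, restricted to $\gamma'(u)\le T$, as $t\vartheta_*^\top\Psi$. Then $t\|\vartheta_*\|\le2M$. By (3), the Cauchy–Schwarz inequality and the accuracy of $v$,
$$\|f-t\vartheta_*^\top v\|_\infty\lesssim1/n\le t.$$

**Step 2: the covariance.** Let $\Sigma$ maximize $\log\det(I+t^{-2}\Sigma)$ over the closed convex hull of $\{v(z)v(z)^\top:z\in\mathcal G(\mathcal X)\}$. The kernel of $\Psi$ is dominated by $K$, and $vv^\top\preceq2\Psi\Psi^\top+2(v-\Psi)(v-\Psi)^\top$. By Lemma 4 and (7), for $C_1$ large,
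$$\log\det(I+t^{-2}\Sigma)\le2\Gamma(t)+2\le G:=n_1t^{2+\alpha}.$$
First-order optimality gives, for every $v=v(z)$ with $z\in\mathcal G(\mathcal X)$,
$$v^\top(I+t^{-2}\Sigma)^{-1}v\le\operatorname{tr}\big(\Sigma(I+t^{-2}\Sigma)^{-1}\big)\le t^2G.$$
The last step uses $y/(1+y)\le\log(1+y)$. Thus $\Omega=(Gt^2)^{-1}(I+t^{-2}\Sigma)^{-1}$ satisfies $v^\top\Omega v\le1$.

**Step 3: the objective as a PAC-Bayes bound.** Associate with $\vartheta'$ the rule that predicts the sign of $\vartheta'^\top v+(1-v^\top\Omega v)^{1/2}Z$, where $Z$ is an independent standard normal variable. Let $\rho_0=N(0,(Gt^2)^{-1}I)$ and $\rho^\vartheta=N(\vartheta,\Omega)$. The average loss under $\rho^\vartheta$ is exactly $\Phi(-Y\vartheta^\top v)$, and
$$\mathrm{KL}(\rho^\vartheta,\rho_0)\le\tfrac12G\,(t^2\|\vartheta\|^2+1).$$
Since $\hat\vartheta$ minimizes (1) with $\lambda=t^{3+\alpha}$, Lemma 7 gives
$$\mathbb E\,\rho^{\hat\vartheta}[\mathcal E]\le2\rho^{\vartheta_*}[\mathcal E]+(8M^2+2+c_0)\,t^{1+\alpha}.$$

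**Step 4: approximation.** Put $F=f(\mathcal G(X))$. The averaged rule $\rho^{\vartheta_*}$ predicts the sign of $t\vartheta_*^\top v+tZ$. By Step 1 and (9), this differs from $F$ by a variable whose conditional moment of order $\alpha+2$ is $O(t^{\alpha+2})$. Markov's inequality and Assumption 1, applied on dyadic ranges of $|F|$, give
$$\rho^{\vartheta_*}[\mathcal E]\lesssim\mathbb E\,|F|\min\{1,(t/|F|)^{\alpha+2}\}\lesssim\sum_{i\ge0}2^{-i(\alpha+2)}(2^it)^{1+\alpha}\lesssim t^{1+\alpha}.$$
Whenever the sign of $\hat\vartheta^\top v$ disagrees with $C^*$, the averaged rule $\rho^{\hat\vartheta}$ disagrees with probability at least $1/2$. The fitted sign rule therefore has expected excess risk $O(t^{1+\alpha})$.

**Step 5: validation.** Condition on the first half of the sample. Apply Lemma 7 to the second half, with the uniform prior on the fitted rules and a point mass at $\widehat C$. This gives
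$$\mathcal E_Q(\widehat C)\lesssim t^{1+\alpha}+n^{o(1)}/(nt).$$
By Lemma 4 and (7), $nt^{2+\alpha}$ is at least a positive power of $n$. The last term is therefore negligible. ∎

### C.3 Proof of the lower bound in Theorem 3.3

Discrete observations can be simulated from complete curves, so $\mathfrak R_{n,m}\gtrsim t_n^{1+\alpha}$. By subadditivity of $\omega$, it remains to prove $\mathfrak R_{n,m}\gtrsim\omega(h)^{1+\alpha}$ for $h$ of the order of each nonzero summand of $\epsilon_m$.

**Reduction.** In each case we choose $x_\pm\in\mathcal X$ with $\|x_\pm\|_2\to0$ and $|\xi_{j_*}(x_+-x_-)|\asymp h$. Put $z_\pm=\mathcal G(x_\pm)$. Since $K(z,z)$ is constant, the function $K_{z_+}-K_{z_-}$ takes the values $\pm\frac12\|K_{z_+}-K_{z_-}\|_\gamma^2$ at $z_\pm$. By Lemma 5(b), a multiple $g$ of it satisfies
$$\|g\|_\gamma\le a_0,\qquad g(z_\pm)=\pm2\delta,\qquad\delta\asymp\omega(h).$$

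We then construct laws $\Pi_\pm$ on $\mathcal X$ with two properties. First, $\pm g\circ\mathcal G\ge\delta$ and $\chi_+\circ\mathcal G=0$ under $\Pi_\pm$. Second, the two laws of a subject's observations are within $1/2$ in total variation. Apply the anchor construction with $\Pi=(\Pi_++\Pi_-)/2$. Every classifier then has excess risk at least $\pi_0\delta/4\asymp\omega(h)^{1+\alpha}$, even if it knows $Q$.

**Noise.** Fix a bounded $x_1\in\mathcal X$ with $\xi_{j_*}(x_1)\ne0$, for instance a multiple of a suitable wavelet. Let $\Pi_\pm$ be point masses at $x_\pm=\pm c\sigma m^{-1/2}x_1$. Under either design, the divergence between the observation laws is at most $2c^2\|x_1\|_\infty^2$. A small $c$ suffices.

**Grid.** With the bumps of (B3), let $\mathbf b=(\langle\psi_l,\phi_{j_*}\rangle)_l$. Then $\|\mathbf b\|\le1$, and $\|\mathbf b\|\to\int\psi>0$ as $k\to\infty$. The limit is a Riemann sum when $\phi_{j_*}$ is continuous, and extends to $L^2$ by density and Bessel's inequality. The curves $x_\pm=\pm c_1k^{-\tau}\sum_l\mathbf b_l\psi_l$ vanish on the grid. Point masses at these curves give $h\asymp m^{-s}$.

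**Random design.** We hide a shift in Gaussian fluctuations that leave the leading scores almost unchanged.

Choose $k$ with $k^q\ge4m$ and $k^q\asymp m$. Let $J=\lceil m^c\rceil$, where $c\in(0,1/8)$ is so small that $\sum_{j\le J}\|\phi_j\|_\infty^2\le m^{1/8}$. Define
$$\mathbf B=(\langle\psi_l,\phi_j\rangle)_{l\le k^q,\,j\le J},\qquad\mathbf F=\mathbf B(m^{-1/4}I+\mathbf B^\top\mathbf B)^{-1/2},\qquad\mathbf C=I-\mathbf F\mathbf F^\top.$$
Then $\mathbf F^\top\mathbf F\preceq I$, $0\preceq\mathbf C\preceq I$ and $\mathbf B^\top\mathbf C\mathbf B\preceq m^{-1/4}I$. Since $|\mathbf B_{lj}|\le k^{-q/2}\|\phi_j\|_\infty$, each row $\mathbf F_l$ has squared norm at most $m^{-5/8}$.

Put $h=\frac12c_1k^{-\tau-q/2}\asymp m^{-s-1/2}$, and let
$$X=h\sum_l\varsigma_l\psi_l,\qquad\varsigma\sim N(\pm\mathbf b/8,\mathbf C),\qquad x_\pm=\mathbb E_\pm X.$$
Then $\xi_{j_*}(x_\pm)=\pm h\|\mathbf b\|^2/8$, as the reduction requires.

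*The observations are close in law.* The design points fall in independent uniform cells $l_1,\dots,l_m$. The matrix $\sum_i\mathbf F_{l_i}^\top\mathbf F_{l_i}$ has mean $\preceq I/4$. Its expected squared Frobenius deviation is at most $m\cdot m^{-5/4}$. So with probability $1-o(1)$, the submatrix of $\mathbf C$ on the visited cells is $\succeq I/2$.

On that event, the two laws of the visited coefficients have divergence at most $\|\mathbf b/4\|^2\le1/16$. The observations depend on $X$ only through these coefficients. By Pinsker's inequality, their total variation distance is at most $1/4+o(1)$.

*The Bayes labels differ.* The standard deviation of $\xi_j(X)$ is at most $hm^{-1/8}$ for $j\le J$, and at most $h$ for all $j$. Hence $\mathbb E_\pm\|X-x_\pm\|_*\lesssim hm^{-c}$. By Lemma 5(a),
$$\mathbb E_\pm|g(\mathcal G(X))-g(z_\pm)|\lesssim\omega(hm^{-c})=o(\omega(h)).$$
The last step uses $\log\omega(y)\sim\min(\kappa,1)\log y$ as $y\to0$.

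Consequently, the event $\{\|\varsigma\|\le2k^{q/2},\ \pm g(\mathcal G(X))\ge\delta\}$ has probability $1-o(1)$. On it, $X\in\mathcal X$ by (B3), and $\chi_+(\mathcal G(X))=0$ because $\|X\|_2\le c_1k^{-\tau}$. Let $\Pi_\pm$ be the laws of $X$ conditioned on this event. Conditioning changes the total variation distance by $o(1)$, so the reduction applies. ∎

### C.4 Proof of the upper bound in Theorem 3.3

Fix $k_0>\alpha/2$. Round $\tau$ up and $R$ down to the grid, so that $\mathcal S^{\tau'}(R')\subset\mathcal X$.

Multiplying level $l$ of $x\in\mathcal X$ by $(R'/R)2^{-l(\tau'-\tau)}$ moves $x$ into $\mathcal S^{\tau'}(R')$. It changes $x$ by $O(2^{-E_n})$ in $L^2$, and hence in $\|\cdot\|_*$. By the definition of $\widetilde X$,
$$\|\widetilde X-X\|_*\le2\|\hat\xi-\xi(X)\|_*+O(2^{-E_n}).$$

Apply Lemma 5(a) with $\epsilon=\epsilon_m+2^{-E_n}$, followed by Lemma 6. Since $\omega(2^{-E_n})\le1/n$ for large $n$, condition (9) holds for an admissible $t\asymp t_n+\omega(\epsilon_m)$. Section C.2 now gives
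$$\sup_{Q\in\mathcal Q}\mathcal E_Q(\widehat C)\lesssim t_n^{1+\alpha}+\omega(\epsilon_m)^{1+\alpha}.\qquad∎$$
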